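\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tmix}{\tau_{\operatorname{mix}}}
\newcommand{\km}{k_{\mathrm{max}}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}

\title{Sharp Mixing and Cutoff of the No-U-Turn Sampler\\ for the Canonical Gaussian Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the mixing time of the No-U-Turn Sampler (NUTS) for the canonical Gaussian measure on $\RR^d$, started in the shell where this measure concentrates. For step sizes $h\le c\,d^{-1/6}$, resonant or not, and under mild conditions on the accuracy $\eps$ and the maximal orbit length, the number of transitions needed is of exact order $(1+h^4d)\log(d/\eps)$. The best cost over all stable step sizes and all maximal orbit lengths is $\Theta(d^{1/4}\log(d/\eps))$ gradient evaluations. This improves the upper bound of Bou-Rabee and Oberd\"orster and confirms their expectation that the exponent $1/4$ is sharp. We also prove that NUTS exhibits cutoff, and we compute the leading constant of its mixing time.
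\end{abstract}

\section{Introduction}

A sample from the canonical Gaussian measure $\gamma$ on $\RR^d$ has length close to $\sqrt d$ and an independent, uniformly distributed direction. The direction concentrates as well: for every unit vector $u$,
\begin{equation}\label{eq:equator}
\gamma\bigl(|u\cdot x|>r|x|/\sqrt d\bigr)\ \le\ 2\exp(-r^2/2)\;.
\end{equation}
A Markov chain started from a typical point thus has the right length from the outset, but it cannot be mixed before its overlap with the initial direction has dropped from $1$ to order $d^{-1/2}$. We show that for the No-U-Turn Sampler (NUTS) this obstruction determines the mixing time, including its leading constant.

NUTS \cite{HG,Be} is a version of Hamiltonian Monte Carlo (HMC) that chooses its own path length. It doubles a leapfrog orbit until the orbit turns back, and then draws the next state from the orbit with Boltzmann weights. Both choices depend on the current position and velocity. Reversibility and ergodicity are treated in \cite{Du,GIST}.

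The first quantitative result is due to Bou-Rabee and Oberd\"orster \cite{BO}. For the target $\gamma$ and a start in its concentration shell, they obtain mixing in $O(\log d\log\eps^{-1})$ transitions and
\begin{equation}\label{eq:old}
O\bigl(d^{1/4}\log^2d\,\log^{7/4}\eps^{-1}\bigr)\quad\text{gradient evaluations,}
\end{equation}
up to double logarithms. They state that they expect the exponent $1/4$ to be sharp. Oberd\"orster \cite{Ob} extended the analysis to two-scale Gaussians. Gruffaz et al.\ \cite{GK} adapted it to biased progressive sampling and compared the constants in the resulting bounds. Balasubramanian \cite{Ba} proved warm-start bounds for strongly log-concave targets, which recover $\widetilde O(d^{1/4})$ in the Gaussian case.

These analyses compare NUTS with a sampler whose path length does not depend on the state. This requires a non-resonance condition, which makes the orbit length predictable, and a step size for which the energy error is small along the whole orbit. Evidence for the sharpness of $d^{1/4}$ comes from the scaling limit of HMC with fixed path length \cite{BPRSS}, and lower bounds are available for HMC with state-independent path lengths \cite{LST,BR}. Cutoff is known for Langevin dynamics and the proximal sampler \cite{PS}. We know of no matching lower bound or cutoff result for NUTS in the setting of \cite{BO}.

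In this paper we dispense with both requirements. We prove an upper bound for step sizes up to order $d^{-1/6}$, where the energy error along an orbit can be of order $d^{1/3}$. We match it by a lower bound that holds for every stable step size and every maximal orbit length, and we locate the mixing time up to a factor $1+o(1)$.

\subsection{The No-U-Turn Sampler}

We study the algorithm of \cite{BO} without modification. Let $H(x,v)=(|x|^2+|v|^2)/2$, let $\Phi_h$ be the leapfrog map with step size $h$ in the stability range $(0,2)$, and let $\km\ge1$ be an integer.

\paragraph{U-turn property.} An \emph{index orbit} is a set $I$ of consecutive integers whose size is a power of two. Given $(x,v)$, put $(x_-,v_-)=\Phi_h^{\min I}(x,v)$ and $(x_+,v_+)=\Phi_h^{\max I}(x,v)$. Then $I$ has a \emph{U-turn} if $\min_\pm v_\pm\cdot(x_+-x_-)<0$. It has a \emph{sub-U-turn} if $I$, or a block obtained from $I$ by repeated halving, has a U-turn.

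\paragraph{Orbit selection.} Independent fair coins define $\{0\}=I_0\subset I_1\subset\cdots$, where $I_{k+1}$ arises from $I_k$ by attaching $2^k$ integers on the left or on the right. Thus $I_k$ is uniform among the index orbits of size $2^k$ containing $0$. The selected orbit $I$ is the first $I_k$ such that $k=\km$, or $I_k$ has a U-turn, or $I_{k+1}\setminus I_k$ has a sub-U-turn. In particular $|I|\ge2$.

\paragraph{Index selection and transition kernel.} From the state $x$, NUTS draws $v\sim\gamma$, selects $I$, and draws $L\in I$ with probabilities $p_i\propto\exp(-H(\Phi_h^i(x,v)))$. It then moves to the position component of $\Phi_h^L(x,v)$. We write $P$ for this kernel, $(X_n)$ for the chain, and
\[
\tmix(\eps,\nu)\ =\ \inf\{n:\TV(\nu P^n,\gamma)\le\eps\}\;.
\]

\subsection{Main Result: Sharp Mixing of NUTS}

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $d$ exceeds an absolute constant. Let
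\[
D_\alpha=\{x:||x|^2-d|\le\alpha\}\qquad\text{and}\qquad\Lambda=1+h^4d\;.
\]
For the upper bounds we assume, with a small absolute constant $c_0>0$,
\begin{equation}\tag{A}\label{eq:A}
h\le c_0\,d^{-1/6}\qquad\text{and}\qquad1\le h\,2^{\km}\le d^{10}\;.
\end{equation}
Let $\psi_n\in[0,\pi]$ be the angle between $X_{n-1}$ and $X_n$, and define
\begin{equation}\label{eq:ell}
\kappa_n=\cos^2\psi_n+\frac{\sin^2\psi_n}{d-1}\;,\qquad\ell_n=-\tfrac12\log\kappa_n\;,\qquad\lambda=\E_\gamma\,\ell_1\;.
\end{equation}
Finally, let $\nu_*$ be the law of $|G|\,e_1$ with $G\sim\gamma$. It gives every shell the same mass as $\gamma$ does. From $\nu_*$, all transitions have the same expected number $\bar N$ of leapfrog steps, each of which costs one gradient evaluation.

\begin{theorem}[Main Result]\label{thm:main}\mbox{}
\begin{itemize}
\item[(i)] \emph{Upper bound.} Assume \eqref{eq:A}. Let $\exp(-d^{1/4})\le\eps\le1/2$ and
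\[
\alpha_0=\max\bigl(10\sqrt{d\log(d/\eps)},\ \min(h^{-2},d/10)\bigr)\;.
\]
If $\nu(D_{\alpha_0}^c)\le\eps/2$, then
\[
\tmix(\eps,\nu)\ \le\ C\,(1+h^4d)\log(d/\eps)\;.
\]
\item[(ii)] \emph{Lower bound.} For all $h\in(0,2)$, $\km\ge1$ and $0<\eps\le1/2$,
\[
\tmix(\eps,\nu_*)\ \ge\ c\,(1+h^4d)\log(d/\eps)\;,\qquad
\bar N\,\tmix(\eps,\nu_*)\ \ge\ c\,d^{1/4}\log(d/\eps)\;.
\]
\item[(iii)] \emph{Cutoff.} Assume \eqref{eq:A}. Then $c/\Lambda\le\lambda\le C/\Lambda$. For $\eps\in(0,1)$ and $r_0>0$ there is $C'=C'(\eps,r_0)$ such that, for $d\ge C'$ and all $x\in D_{r_0\sqrt d}$,
\[
\Bigl|\,\tmix(\eps,\delta_x)-\frac{\log d}{2\lambda}\,\Bigr|\ \le\ C'\Lambda\sqrt{\log d}\;.
\]
\end{itemize}
\end{theorem}

The rate $\lambda$ has explicit limits.

\begin{theorem}\label{thm:lambda}
Let $d\to\infty$, with $h$ and $\km$ depending on $d$ and satisfying \eqref{eq:A}. Put $\sigma_d=h^2\sqrt d/4$ and $k_1=\min(\km,\lceil\log_2(\pi/h)\rceil)$.
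\begin{itemize}
\item[(a)] If $\sigma_d\to\sigma\in[0,\infty)$ and $h2^{k_1}\to t_*\in[1,2\pi]$, then
\[
\lambda\ \to\ \E\,\frac{\int_J\log(1/|\cos t|)\,e^{-V_\sigma(t)}\,dt}{\int_Je^{-V_\sigma(t)}\,dt}\;,
\]
where $V_\sigma(t)=(\sigma^2/2+\sigma G_1)\sin^2t+\sigma G_2\sin t\cos t$ and $J=[-\vartheta t_*,(1-\vartheta)t_*]$. Here $G_1,G_2\sim\mathcal N(0,1)$ and $\vartheta\sim\mathrm{Unif}[0,1]$ are independent.
\item[(b)] If $d^{-1/4}\ll h\ll d^{-1/6}$, then $\lambda\sim16/(h^4d)$. Cutoff then occurs after $\frac1{32}h^4d\log d$ transitions.
\end{itemize}
\end{theorem}

\begin{remark}[Optimal complexity]
Take $h=d^{-1/4}$ and $1\le h2^{\km}\le10$. A transition then uses at most $10\,d^{1/4}$ leapfrog steps. By parts (i) and (ii), the cost of NUTS from the shell, minimized over $h$ and $\km$, is
\[
\Theta\bigl(d^{1/4}(\log d+\log\eps^{-1})\bigr)\quad\text{gradient evaluations.}
\]
In contrast to \eqref{eq:old}, the logarithms add, and one step size serves all accuracies.
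\end{remark}

\begin{remark}[Comparison of hypotheses]
Theorem 2 of \cite{BO} requires
\[
h\lesssim\min\bigl(\alpha_0^{-1/2},\,d^{-1/4}\log^{-1/2}d\log^{-3/4}\eps^{-1}\bigr)\log^{-1/2}d\;.
\]
It also requires the numbers $h(2^k-1)$ to avoid $\delta$-neighborhoods of $0$ and $\pi$, where $\delta\asymp\max(\alpha_0/d,\,d^{-1/2}\log d\log^{3/2}\eps^{-1})$. Together these force $\alpha_0\le h^{-2}$, $\alpha_0=O(d^{2/3})$ and $\log\eps^{-1}=O(d^{1/9})$. Part (i) thus covers all initial laws and accuracies admitted there.

A constant lower bound on $h2^{\km}$ is assumed in \cite{BO} too. The upper bound in \eqref{eq:A} is additional, but it matters only if NUTS loops. Indeed, suppose that $\theta(2^k-1)\in(\pi,2\pi)$ for some $k$, where $\theta=2\arcsin(h/2)$. By Lemma~\ref{lem:uturn}(a), the chain is then the same for all $\km\ge k$, and a transition costs $O(1/h)$. The condition of \cite{BO} is designed to produce such a $k$. It does leave out the window $h(2^k-1)\in(\pi-h/2,\pi-\delta)$, in which the next duration already exceeds $2\pi$.
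\end{remark}

\begin{remark}[Small and resonant step sizes]
The step sizes of \cite{BO} have $\sigma=0$. The Fourier series of $\log|\cos t|$ then gives
\[
\lambda\ \to\ \log2+\sum_{k\ge1}\frac{(-1)^k\sin^2(kt_*)}{k^3t_*^2}\;.
\]
Resonant step sizes correspond to $t_*\in\{\pi,2\pi\}$, where cutoff occurs after $\log_4d$ transitions. For every $\sigma$, the limit is the same however long the orbit loops. Looping therefore affects only the cost per transition, to leading order.
\end{remark}

\subsection{Discussion of Theorem \ref{thm:main}}

\paragraph{Length and direction.} By rotational symmetry, $|X_n|$ is a Markov chain. Given the angles $\psi_k$, the direction performs a geodesic random walk on the sphere. This walk mixes when $\ell_1+\dots+\ell_n$ crosses $\frac12\log d$. It remains to show that the length equilibrates much earlier and that this sum concentrates. Conditioning on angles is also used by Hough and Jiang \cite{HJ} for random rotations.

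\paragraph{Role of the step size.} Informally, for $\sigma_d\gg1$ the energy error at time $t$ is about $\frac12\sigma_d^2\sin^2t$. The index selection then confines the path length to within $1/\sigma_d$ of a multiple of $\pi$, and the chain diffuses on the time scale $\sigma_d^2\asymp\Lambda$. A pigeonhole argument (Lemma~\ref{lem:index}) makes this precise for all orbits at once, so that the orbit length need not be predicted. The picture ends at $h\asymp1/\sigma_d$, that is, at $h\asymp d^{-1/6}$. Remark~\ref{rem:sixth} shows that this exponent cannot be improved.

\paragraph{Role of resonance.} The Dirichlet form of NUTS is the mean variance along the selected orbit. It therefore dominates that of any short Metropolized HMC move within the orbit, regardless of when the doubling stops (Lemma~\ref{lem:reroot}). The underlying symmetry is from \cite{Du,GIST}, and the resulting positivity of $P$ appears in \cite{Ba}. We combine the comparison with the conductance method \cite{LS} in its profile form \cite{GMT,CDWY}. Although a point mass is not a warm start, its length becomes warm after a few transitions (Lemma~\ref{lem:radial}).

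\subsection{Open Problems}

\paragraph{Biased progressive sampling.} Our proofs use the multinomial index selection in an essential way. Upper bounds for the other common rule are given in \cite{GK,Ba}.

\begin{problem}
Does NUTS with biased progressive sampling exhibit cutoff, and at what time?
\end{problem}

\paragraph{Anisotropy.} Without rotational symmetry, different modes lose their memory at different random rates.

\begin{problem}
Does NUTS exhibit cutoff for Gaussian targets of bounded condition number?
\end{problem}

\subsection{Paper Outline}

Section~\ref{sec:iso} reduces the mixing of an isotropic chain to its lengths and angles. Section~\ref{sec:shell} studies the transitions of NUTS. Section~\ref{sec:radial} proves that the length mixes and that the sum of the $\ell_k$ concentrates. Section~\ref{sec:proof} contains the proofs of the two theorems.

\section{Mixing of isotropic Markov chains}\label{sec:iso}

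Call a kernel on $\RR^d\setminus\{0\}$ \emph{isotropic} if it commutes with all orthogonal maps. NUTS is isotropic, since its tests and weights involve only inner products. From $x\ne0$ it almost surely avoids the origin. Put
\[
R_n=|X_n|^2\;,\qquad U_n=X_n/|X_n|\;,\qquad S_n=\ell_1+\dots+\ell_n\;.
\]
Given the past, the law of $(R_n,\psi_n)$ depends only on $R_{n-1}$. Given the whole sequence $(R_k,\psi_k)_k$, the directions form a random walk in which $U_k$ is uniform among the unit vectors at angle $\psi_k$ from $U_{k-1}$. From \eqref{eq:ell},
\begin{equation}\label{eq:ellbounds}
\tfrac14\sin^2\psi_k\le\ell_k\le\min\bigl(-\log|\cos\psi_k|,\tfrac12\log d\bigr)\;,\qquad
\ell_k\le\sin^2\psi_k\ \text{ if }\sin^2\psi_k\le\tfrac12\;.
\end{equation}

Fix the angles. For a unit vector $u$, the overlap $M_k=U_k\cdot u$ satisfies
\begin{equation}\label{eq:overlap}
M_k=M_{k-1}\cos\psi_k+(1-M_{k-1}^2)^{1/2}\,Y_k\sin\psi_k\;,
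\end{equation}
where the $Y_k$ are independent copies of one coordinate of a uniform point on $\mathcal S^{d-2}$. Since $\E Y_k=0$ and $\E Y_k^2=1/(d-1)$,
\begin{equation}\label{eq:second}
\E M_n^2-\frac1d=\Bigl(M_0^2-\frac1d\Bigr)\prod_{k\le n}\beta_k\;,\qquad
\beta_k=1-\frac d{d-1}\sin^2\psi_k\;,\qquad|\beta_k|\le\kappa_k\;.
\end{equation}

\begin{lemma}\label{lem:sphere}
Fix $U_0=u$ and the angles $\psi_1,\dots,\psi_n$, where $n\ge1$. Let $\Delta_n$ be the total variation distance of $U_n$ from the uniform law.
\begin{itemize}
\item[(a)] $\Delta_n\le Cd\sqrt n\,e^{-S_n}+2e^{-d/8}$.
\item[(b)] For every $m\le n$, $\ \Delta_n\le C\bigl(\sqrt d\,e^{-S_n}+e^{-(S_n-S_m)}+ne^{-2S_m}+n/d\bigr)$.
\item[(c)] If $s\ge1$ and $S_n\le\frac12\log d-s$, then $\PP\bigl(|M_n|\le e^s/(3\sqrt d)\bigr)\le Ce^{-2s}$.
\end{itemize}
\end{lemma}

\begin{proof}
Both laws are invariant under the stabilizer of $u$, so $\Delta_n$ is the distance between the laws of the overlaps. We use two facts. First, if $Y$ has a symmetric unimodal density with maximum $B$, then $\TV(Y+s,Y)\le B|s|$ for $s\in\RR$, and $\TV(sY,Y)\le1-s$ for $s\in[0,1]$. This applies to $Y_k$ with $B\le C\sqrt d$. Second, a coordinate of a uniform point on $\sqrt N\,\mathcal S^{N-1}$ is within $C/N$ of $\mathcal N(0,1)$ in total variation \cite{DF}.

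(a) We may assume $S_n\ge1$. The transition operators of the walk commute, because they act as scalars on the spherical harmonics of each degree. So we may assume that $\sin\psi_k$ is largest for $k=n$. Then $\sin^2\psi_n\ge1/(2n)$ by \eqref{eq:ellbounds}.

We use the usual coupling of geodesic walks, cf.\ \cite{MS}. Let $U_0'$ be uniform and $U_k'=O_kU_k$, where $O_k$ is the plane rotation taking $U_{k-1}$ to $U'_{k-1}$. Step $k$ multiplies the squared distance of the copies by the squared length of the projection of $U_k$ onto that plane. This factor has conditional mean $\kappa_k$. Hence
\[
\E|U_{n-1}-U'_{n-1}|\le2e^{-S_{n-1}}\le2\sqrt d\,e^{-S_n}\;.
\]
By the first fact, the law of \eqref{eq:overlap} for $k=n$ is $C\sqrt{dn}$-Lipschitz in total variation as a function of $M_{n-1}\in[-\frac34,\frac34]$. So if $|U'_{n-1}\cdot u|\le\frac12$, the laws of the final overlaps are within $C\sqrt{dn}\,|U_{n-1}-U'_{n-1}|$; this bound is trivial when $|M_{n-1}|>\frac34$. By \eqref{eq:equator}, $|U'_{n-1}\cdot u|>\frac12$ has probability at most $2e^{-d/8}$.

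(b) By \eqref{eq:second}, $\E M_k^2\le1/d+e^{-2S_m}$ for $k\ge m$. Given $M_{k-1}$, the variable $\sqrt d\,(1-M_{k-1}^2)^{1/2}Y_k$ is within $M_{k-1}^2+C/d$ of $\mathcal N(0,1)$. Replacing it by a standard normal variable for all $m<k\le n$ thus costs at most $n(e^{-2S_m}+C/d)$ in total variation. After this replacement, $\sqrt dM_n$ has conditional law $\mathcal N(\rho\sqrt dM_m,1-\rho^2)$, where $\rho=\prod_{m<k\le n}\cos\psi_k$. Its distance from $\mathcal N(0,1)$ is at most $\rho^2+|\rho|\sqrt d\,|M_m|$. Now use $|\rho|\le e^{-(S_n-S_m)}$, $\E|M_m|\le d^{-1/2}+e^{-S_m}$, and the second fact for the uniform law.

(c) Let now $\rho=\prod_{k\le n}\cos\psi_k$. By \eqref{eq:overlap} and induction, $M_n$ has mean $\rho$ and variance at most $1/(d-1)$. We have
\[
\frac{\cos^2\psi_k}{\kappa_k}=1-\frac{\kappa_k^{-1}-1}{d-2}\qquad\text{and}\qquad\sum_{k\le n}(\kappa_k^{-1}-1)\le e^{2S_n}\;.
\]
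Hence $\rho^2\ge e^{-2S_n}-1/(d-2)\ge4e^{2s}/(9d)$, and Chebyshev's inequality applies.
\end{proof}

Let $\nu$ be supported on a ray, and let $s\ge1$. Conditioning on the lengths and angles gives
\begin{equation}\label{eq:sandwich}
\PP_\nu\bigl(S_n\le\tfrac12\log d-s\bigr)-Ce^{-2s}\ \le\ \TV(\nu P^n,\gamma)\ \le\ \TV(\law R_n,\chi_d^2)+\E_\nu\Delta_n\;.
\end{equation}
For the left inequality we test the set $\{|u\cdot x|>e^s|x|/(3\sqrt d)\}$, whose Gaussian measure is at most $9e^{-2s}$.

\section{Transitions of NUTS}\label{sec:shell}

Put $\theta=2\arcsin(h/2)\in[h,\pi h/2]$, $\omega=(1-h^2/4)^{1/2}$ and $w=v/\omega$. Note that $\sin\theta=h\omega$. The leapfrog orbit lies on an ellipse:
\[
\Phi_h^i(x,v)=\bigl(x(i\theta),\,\omega\dot x(i\theta)\bigr)\;,\qquad x(t)=x\cos t+w\sin t\;.
\]
The energy error $H\circ\Phi_h^i-H$ equals $V(i\theta)$, where
\begin{gather*}
V(t)=\frac{h^2}8\bigl(|x(t)|^2-|x|^2\bigr)=a\sin^2t+b\sin2t\;,\\
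a=\frac{h^2}8\bigl(|w|^2-|x|^2\bigr)\;,\qquad b=\frac{h^2}8\,x\cdot w\;.
\end{gather*}
The next state is $x(T)$ with $T=L\theta$. We write $W=1+|a|+|b|$ and $|t|_\pi=\operatorname{dist}(t,\pi\mathbb Z)$.

Let $\xi=\max\bigl(1,\,d^{-1/2}||v|^2-d|,\,d^{-1/2}|x\cdot v|\bigr)$. For each fixed $x$ with $|x|^2\le2d$, the standard Chernoff bounds give
\begin{equation}\label{eq:conc}
\PP_x(\xi>r)\le4e^{-r^2/8}\;,\qquad\gamma(D_{r\sqrt d}^c)\le2e^{-r^2/8}\qquad(1\le r\le\sqrt d)\;.
\end{equation}
If $h\le1$ and $x\in D_{r\sqrt d}$, then
\begin{equation}\label{eq:ab}
\begin{aligned}
||w|^2-d|&\le\tfrac43\xi\sqrt d+\tfrac13h^2d\;,&\qquad|x\cdot w|&\le2\xi\sqrt d\;,\\
|a|&\le h^4d+(r+\xi)h^2\sqrt d\;,&|b|&\le\xi h^2\sqrt d\;.
\end{aligned}
\end{equation}
The angle $\psi$ between $x$ and $x(T)$ satisfies
\begin{equation}\label{eq:psi}
\cos\psi=\frac{|x|^2\cos T+x\cdot w\,\sin T}{|x|\,|x(T)|}\;,\qquad
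\sin^2\psi=\frac{|x|^2|w|^2-(x\cdot w)^2}{|x|^2|x(T)|^2}\,\sin^2T\;.
\end{equation}
If $x\in D_{d/5}$ and $\xi\le\sqrt d/5$, the Gram matrix of $x,v$ has eigenvalues in $[0.6\,d,1.4\,d]$. Then $|x(T)|^2\asymp d(\cos^2T+\omega^{-2}\sin^2T)$, and therefore
\begin{equation}\label{eq:psiT}
\begin{gathered}
c\sin^2T\le\sin^2\psi\le C\omega^{-2}\sin^2T\;,\\
|\cos T|\le C\bigl(|\cos\psi|+\xi/\sqrt d\bigr)\quad\text{if }h\le1\;.
\end{gathered}
\end{equation}

\subsection{U-turn property}

The next lemma is a deterministic form of the U-turn analysis in \cite{BO}. Let
\[
\zeta=\frac{||x|^2-|w|^2|+2|x\cdot w|}{|x|^2+|w|^2}\;.
\]

\begin{lemma}\label{lem:uturn}
Let $I$ be any index orbit and $t=\theta(|I|-1)$.
\begin{itemize}
\item[(a)] If $t\in(\pi,2\pi)$ and $x,w$ are linearly independent, then $I$ has a U-turn.
\item[(b)] If $t<\pi$ and $\zeta\tan(t/2)\le1-\zeta$, then $I$ has no U-turn.
\end{itemize}
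\end{lemma}

\begin{proof}
Let $s$ be the midpoint of $\theta I$. The addition formulas give
\[
v_\pm\cdot(x_+-x_-)=2\omega\sin(t/2)\,\bigl(\cos(t/2)\,|\dot x(s)|^2\mp\sin(t/2)\,x(s)\cdot\dot x(s)\bigr)\;.
\]
In case (a) the sum of the two products is negative. For (b), put $m=(|x|^2+|w|^2)/2$ and use $|\dot x(s)|^2\ge(1-\zeta)m$ and $|x(s)\cdot\dot x(s)|\le\zeta m$.
\end{proof}

Let $k_0$ be the largest integer $k\le\km$ with $\theta2^k\le\pi$. Then $\theta2^{k_0}\ge\min(1,h2^{\km})$. If $\zeta\le1/2$, no orbit of size at most $2^{k_0-1}$ has a U-turn. Hence, by \eqref{eq:ab}, the selected orbit satisfies
\begin{equation}\label{eq:long}
I\supseteq I_{k_0}\qquad\text{whenever }h\le1,\ x\in D_{d/7}\text{ and }\xi\le\sqrt d/100\;.
\end{equation}
The proof of Theorem~\ref{thm:main} needs no other lower bound on the orbit length.

\subsection{Orbit selection}

Norms, inner products and variances of functions refer to $L^2(\gamma)$. Let $\cE(f)=\langle f,f-Pf\rangle$.

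\begin{lemma}\label{lem:reroot}
The following hold for all $h\in(0,2)$ and $\km\ge1$.
\begin{itemize}
\item[(a)] $P$ is self-adjoint and positive semidefinite. In particular $\cE(f)\le\|f\|^2-\|Pf\|^2$.
\item[(b)] For every integer $j\ge1$,
\[
4\,\cE(f)\ \ge\ \E_\gamma\Bigl[\ind_{j\in I}\min\bigl(1,e^{-V(j\theta)}\bigr)\bigl(f(x(j\theta))-f(x)\bigr)^2\Bigr]\;.
\]
\item[(c)] $\E_\gamma\sin^2\psi\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z=(x,v)$. The probability of selecting $I$ from $z$ equals that of selecting $I-i$ from $\Phi_h^iz$, for every $i\in I$ \cite{Du,GIST}. Indeed, the coins produce $I$ with probability $1/|I|$. The procedure then reaches $I$ if and only if no proper dyadic block of $I$ has a U-turn. Neither this condition nor the decision to stop at $I$ involves the starting index. Since $\Phi_h$ preserves volume, the substitution $(z,I,i)\mapsto(\Phi_h^iz,I-i,-i)$ gives, for integrable $F$,
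\begin{equation}\label{eq:reroot}
\E_\gamma F(z,I)=\E_\gamma\sum_{i\in I}p_i\,F(\Phi_h^iz,I-i)\;.
\end{equation}

Let $f_i=f(x(i\theta))$ and $\bar f=\sum_ip_if_i$. The average $\bar f$ is unchanged by the substitution, so \eqref{eq:reroot} gives $\langle g,Pf\rangle=\E_\gamma[\bar g\bar f]$. This proves (a) and shows that $\cE(f)=\E_\gamma\sum_ip_i(f_i-\bar f)^2$.

By \eqref{eq:reroot}, the right side of (b) equals
\[
\E_\gamma\sum_{i:\ i,\,i+j\in I}\min(p_i,p_{i+j})\,(f_{i+j}-f_i)^2\;.
\]
Now use $(f_{i+j}-f_i)^2\le2(f_{i+j}-\bar f)^2+2(f_i-\bar f)^2$.

For (c), let $u_i$ be the direction of $x(i\theta)$ and $\Sigma=\sum_ip_iu_iu_i^{\mathsf T}$. By \eqref{eq:reroot}, $\E_\gamma\cos^2\psi=\E_\gamma\operatorname{tr}\Sigma^2$. This is at least $1/2$, because $\Sigma$ has trace one and rank at most two.
\end{proof}

\subsection{Index selection}

The following estimates hold for every orbit, however long it is and however it was selected.

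\begin{lemma}\label{lem:index}
Fix $h\in(0,2)$, $x$, $v$ and an index orbit $I\ni0$ with $|I|\ge2$. Let $p$ denote probability with respect to the index selection.
\begin{itemize}
\item[(a)] $p_i\le CW\min(1,e^{-V(i\theta)})/|I|$ for all $i\in I$.
\item[(b)] $p(|\cos T|\le u)\le CW(u+\theta)$ for all $u\ge0$.
\item[(c)] If $a>0$ and $s\ge10|b|/\sqrt a$, then $p(\sqrt a\,|T|_\pi\ge s)\le Ce^{-s^2/6}$.
\item[(d)] If $t=j\theta\le1$ with $1\le j\le|I|/2$ and $|a|t^2+|b|t\le1$, then $p(|T|_\pi\ge t/2)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J\subset\RR/\pi\mathbb Z$ be an arc of length at most $\eta$, and let $i_0\in I$. Then
\begin{equation}\label{eq:count}
\#\{i\in I:i\theta\in J\}\ \le\ 2\,\#\{i\in I:|(i-i_0)\theta|_\pi\le\eta\}\;.
\end{equation}
To see this, take the half of $I$ that contains at least half of the indices counted on the left. Subtract the smallest such index in this half from each of them. This gives distinct integers $0\le j<|I|/2$ with $|j\theta|_\pi\le\eta$. Either all $i_0+j$ or all $i_0-j$ lie in $I$.

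(a) The function $V$ is $\pi$-periodic and $2W$-Lipschitz. Cover the circle by at most $5W$ arcs of length $1/W$. By \eqref{eq:count}, at least $|I|/(10W)$ indices have $p_i\ge e^{-2}p_{i_0}$. So $p_{i_0}\le CW/|I|$ for every $i_0$. Finally, $p_i=p_0e^{-V(i\theta)}$.

(b) We may assume $u\le1/2$. Then $\{|\cos t|\le u\}$ is an arc of length at most $\pi u$, at distance more than $1$ from $0$. The orbit can meet it only if $\theta|I|\ge1$. In that case at most $C\theta|I|(u/\theta+1)$ indices fall into it, and (a) applies.

(c) Put $\eta=a^{-1/2}$. For $|t|_\pi\le\eta$ we have $V(t)\le1+s/5$. By \eqref{eq:count} with $i_0=0$, every arc $J$ of length at most $\eta$ has $p(T\in J)\le2e^{1+s/5}\sup_Je^{-V}$. If $u=\sqrt a\,|t|_\pi\ge s$, then $V(t)\ge4u^2/\pi^2-su/5\ge u^2/5$. The probability in question is thus at most $4e^{1+s/5}\sum_{k\ge0}e^{-(s+k)^2/5}$.

(d) If $i\in I$ and $|i\theta|_\pi<t/2$, choose $i'\in\{i-j,i+j\}\cap I$. Then $t/2\le|i'\theta|_\pi\le3t/2$, and $|V|\le3$ at both points. The map $i\mapsto i'$ is at most two-to-one. Hence $p(|T|_\pi<t/2)\le2e^6\,p(|T|_\pi\ge t/2)$.
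\end{proof}

We first deduce that the chain moves. Assume \eqref{eq:A} and let $10\le r\le d^{1/6}$. Let $t_r$ be the largest multiple of $\theta$ that does not exceed $10^{-3}(\Lambda+r\sqrt\Lambda)^{-1/2}$. Since $\theta^2(\Lambda+r\sqrt\Lambda)\le16c_0^2$, the choice $c_0=10^{-4}$ ensures that
\begin{equation}\label{eq:tr}
t_r\ \asymp\ (\Lambda+r\sqrt\Lambda)^{-1/2}\;.
\end{equation}

\begin{lemma}\label{lem:move}
Assume \eqref{eq:A}. Let $10\le r\le d^{1/6}$, $j=t_r/\theta$ and $x\in D_{r\sqrt d}$. Then
\[
\E_x\bigl[\ind_{j\in I}\min(1,e^{-V(t_r)})\bigr]\ge0.9\qquad\text{and}\qquad\PP_x\bigl(\xi\le10,\ |T|_\pi\ge t_r/2\bigr)\ge c\;.
\]
In particular, $\E_x\sin^2\psi\ge c/\Lambda$ for $x\in D_{10\sqrt d}$.
\end{lemma}

\begin{proof}
The event $\{\xi\le10\}$ has probability at least $0.999$. On it, $|a|t_r^2+2|b|t_r\le0.03$ by \eqref{eq:ab}, and $I\supseteq I_{k_0}$ by \eqref{eq:long}. Moreover $\PP(j\notin I_{k_0})=j2^{-k_0}\le t_r\le10^{-3}$. This gives the first bound, and Lemma~\ref{lem:index}(d) gives the second. The last claim follows from \eqref{eq:psiT} and \eqref{eq:tr}.
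\end{proof}

Next we bound how far the chain moves, without assuming \eqref{eq:A}. Let
\[
\Lambda_*=\max\bigl(\Lambda,\ \min(d,(h2^{\km})^{-2})\bigr)\ \le\ 17d\;.
\]
Under \eqref{eq:A} we have $\Lambda_*=\Lambda$.

\begin{lemma}\label{lem:moment}
Let $h\in(0,2)$, $\km\ge1$ and $1\le r\le\sqrt d/5$. Put $\bar r=1$ if $r\le h^2\sqrt d/20$, and $\bar r=r$ otherwise. Then $\E_x\ell_1^2\le C\bar r^6\Lambda_*^{-2}$ for all $x\in D_{r\sqrt d}$. Moreover, $\E_\gamma\ell_1^2\le C\Lambda_*^{-2}$.
\end{lemma}

\begin{proof}
Since $\ell_1\le\log d$ and $\Lambda_*\le17d$, events of probability $Ce^{-cd}$ are negligible. We therefore restrict all expectations to $\{\xi\le\sqrt d/5\}$, where \eqref{eq:psiT} holds. We claim that
\begin{equation}\label{eq:twomoments}
\E_x\sin^{10}\psi\le C(\bar r^2/\Lambda_*)^5\qquad\text{and}\qquad\E_x\ell_1^4\le C\bar r\Lambda\;.
\end{equation}

We have $|\sin T|\le|L|\sin\theta\le\omega h2^{\km}$, so $\sin\psi\le Ch2^{\km}$. It thus suffices to prove the first claim with $\Lambda$ in place of $\Lambda_*$. If $r>h^2\sqrt d/20$, then $\Lambda\le401r^2$ and there is nothing to prove. Otherwise, the event $\{\xi\le h^2\sqrt d/20\}$ fails with probability at most $Ce^{-c\Lambda}$. On this event,
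\[
\omega^2(|w|^2-|x|^2)=|v|^2-|x|^2+h^2|x|^2/4\ \ge\ h^2d/10\;,
\]
and hence
\begin{equation}\label{eq:abig}
a\ge\frac{h^4d}{80\,\omega^2}\qquad\text{and}\qquad|b|\le2\xi\sqrt a\;.
\end{equation}
So $\sin^2\psi\le Ca|T|_\pi^2/\Lambda$. By Lemma~\ref{lem:index}(c), the fifth moment of $a|T|_\pi^2$ given $v$ and $I$ is at most $C\xi^{10}$. With \eqref{eq:conc}, the first claim follows.

If $h\ge d^{-1/5}$, the second claim holds because $\log^4d\le C\Lambda$. Otherwise $W\le C\bar r\Lambda\xi$ by \eqref{eq:ab}. Lemma~\ref{lem:index}(b), \eqref{eq:ellbounds} and \eqref{eq:psiT} then give
\[
\PP_x(\ell_1\ge s)\le\PP_x(|\cos\psi|\le e^{-s})\le C\bar r\Lambda\,(e^{-s}+d^{-1/5})\;.
\]
Integrating against $4s^3\,ds$ over $[0,\log d]$ proves the second claim.

Splitting according to whether $\sin^2\psi\le1/2$, we get from \eqref{eq:ellbounds} and \eqref{eq:twomoments}
\[
\E_x\ell_1^2\le\E_x\sin^4\psi+(\E_x\ell_1^4)^{1/2}(32\,\E_x\sin^{10}\psi)^{1/2}\le C\bar r^6\Lambda_*^{-2}\;.
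\]
The stationary bound follows by integrating over $x$ with \eqref{eq:conc}.
\end{proof}

\subsection{Return to the shell}

For small $h$, the shell $D_{\alpha_0}$ is wider than the one in which $\gamma$ concentrates. The chain quickly enters the narrower shell, as anticipated in \cite[Remark 2]{BO}.

\begin{lemma}\label{lem:return}
In the setting of Theorem~\ref{thm:main}(i), let $x\in D_{\alpha_0}$. There is $n\le C\log(d/\eps)$ such that
\[
\PP_x\bigl(|R_n-d|>C\sqrt{d\log(d/\eps)}\bigr)\le\eps/4\;.
\]
\end{lemma}

\begin{proof}
Let $y_k=R_k-d$ and $n=\lceil K\log(d/\eps)\rceil$, where $K\ge10$ is a large absolute constant. If $y_0^2\le Knd$, no transition is needed. Otherwise $\sqrt d\le|y_0|\le\min(h^{-2},d/10)$, and in particular $h^2d\le\sqrt d$. We have
\[
|x(T)|^2-d=(|x|^2-d)\cos^2T+(|w|^2-d)\sin^2T+x\cdot w\,\sin2T\;.
\]
By \eqref{eq:ab}, $|y_k|\le|y_{k-1}|\cos^2T_k+6\xi_k\sqrt d\,|\sin T_k|$, where the subscript $k$ refers to the $k$th transition. The Cauchy--Schwarz inequality turns this into
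\begin{equation}\label{eq:y}
y_k^2\le y_{k-1}^2\cos^2T_k+36\,d\,\xi_k^2\;.
\end{equation}

Let $\tau$ be the first $k$ with $y_k^2>2y_0^2$. For $k\le\tau$ we have $X_{k-1}\in D_{d/7}$, and $W_k\le C$ on $\{\xi_k\le10\}$. Apply \eqref{eq:long} and Lemma~\ref{lem:index}(d) with $t$ of small constant size. They show that the conditional mean of $\cos^2T_k$ is at most $1-c$. By \eqref{eq:conc}, the conditional mean of $e^{\xi_k^2/16}\ind_{\xi_k\le\sqrt d}$ is at most $C$.

For large $K$, Markov's inequality gives $36\sum_{k\le\min(n,\tau)}\xi_k^2\le Kn$ outside an event of probability $e^{-n}+4ne^{-d/8}$. In that case \eqref{eq:y} implies $\tau>n$ and
\[
y_n^2\le y_0^2\prod_{k\le n}\cos^2T_k+Knd\;.
\]
The probability that $\tau>n$ and the product exceeds $1/d$ is at most $d(1-c)^n$. So $y_n^2\le d+Knd$ with probability at least $1-\eps/4$.
\end{proof}

\section{Mixing of lengths and angles}\label{sec:radial}

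We assume \eqref{eq:A} throughout this section and put $q_0=\exp(-d^{3/10})$.

\begin{lemma}\label{lem:profile}
If $0\le g\le B$ and $\gamma(g>0)\le q\le1/2$, then
\begin{equation}\label{eq:profile}
\|g\|^2\ \le\ C\Bigl(1+\frac\Lambda{\log(1/q)}\Bigr)\cE(g)+2q_0B^2\;.
\end{equation}
Consequently, if $0\le f\le B$, then for all $n\ge0$,
\begin{equation}\label{eq:decay}
\Var(P^nf)\ \le\ e^{-cn/\Lambda}\Var(f)+4q_0B^2\;.
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(q)=(1+\Lambda/\log(1/q))^{-1/2}$. We first show that
\begin{equation}\label{eq:conductance}
\cE(\ind_A)\ge c\,q\,\phi(q)\qquad\text{if }q=\gamma(A)\in[q_0,1/2]\;.
\end{equation}
Let $r=K\sqrt{\log(\Lambda/q)}$ with an absolute constant $K\ge20$ to be chosen. Then $10\le r\le d^{1/6}$ for large $d$. Put $D=D_{r\sqrt d}$ and $t=t_r=j\theta$. By \eqref{eq:conc} and \eqref{eq:tr},
\[
\gamma(D^c)\le2(q/\Lambda)^{K^2/8}\qquad\text{and}\qquad t\ge cK^{-1/2}(\Lambda+\log(1/q))^{-1/2}\;.
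\]
Define $Q(x,\cdot)=\E_x[\ind_{j\in I}\min(1,e^{-V(t)})\,\delta_{x(t)}]$. This measure is dominated by the Gaussian law $N_x$ of $x(t)$. By Lemma~\ref{lem:move}, it has mass at least $0.9$ for $x\in D$. Let
\[
A_1=\{x\in A\cap D:Q(x,A^c)<0.2\}\;,\qquad A_2=\{x\in A^c\cap D:Q(x,A)<0.2\}\;,
\]
and $A_3=(A_1\cup A_2)^c$. For $x\in A_1$ and $y\in A_2$,
\[
0.4<\TV(N_x,N_y)\le(2\pi)^{-1/2}\,\omega\cot(t)\,|x-y|\le0.4\,|x-y|/t\;.
\]
So $A_1$ and $A_2$ are at distance at least $t$. If one of them has measure below $q/2$, then $\gamma(A_3)\ge q/2$. Otherwise we use the Gaussian isoperimetric inequality \cite{LT}. With $F$ the standard normal distribution function and $\gamma(A_1)=F(u)$, it states that the open $t$-neighborhood of $A_1$ has measure at least $F(u+t)$. Then $F(u)$ and $F(u+t)$ lie in $[q/2,1-q/2]$, so
\[
\gamma(A_3)\ge F(u+t)-F(u)\ge c\,t\,q\sqrt{\log(1/q)}\;.
\]
In both cases $\gamma(A_3)\ge cK^{-1/2}q\phi(q)$, with $c$ independent of $K$. Since $\phi(q)\ge c\Lambda^{-1/2}$ and $q/\Lambda\le1/2$, we can fix $K$ so that $\gamma(D^c)\le\gamma(A_3)/2$. Lemma~\ref{lem:reroot}(b) gives $4\cE(\ind_A)\ge0.2\,\gamma(A_3\cap D)$, which proves \eqref{eq:conductance}.

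Now apply \eqref{eq:conductance} to the sets $\{g^2>u\}$ and integrate over $0\le u\le B^2$. As $\phi$ is decreasing,
\[
c\,\phi(q)\,(\|g\|^2-q_0B^2)\le\tfrac12\,\E_\gamma|g(X_0)^2-g(X_1)^2|\le(2\cE(g))^{1/2}\|g\|\;.
\]
This implies \eqref{eq:profile}. Applying \eqref{eq:profile} to the positive and negative parts of $f$ minus a median gives
\begin{equation}\label{eq:poincare}
\Var(f)\le C\Lambda\,\cE(f)+4q_0B^2\;.
\end{equation}
By Lemma~\ref{lem:reroot}(a), $\cE(f)\le\Var(f)-\Var(Pf)$. Iteration yields \eqref{eq:decay}.
\end{proof}

The next lemma passes from a deterministic start to a warm start for the length. It is the only place where the upper bound on $\km$ is used.

\begin{lemma}\label{lem:radial}
Let $100+\log\Lambda+\log\log d\le r^2\le d^{2/7}$ and $x\in D_{r\sqrt d}$. There is a stopping time $\tau$, which is either at most $r^2$ or infinite, such that:
\begin{itemize}
\item[(a)] $\PP_x(\tau=\infty)\le Ce^{-cr^2}$, and on $\{\tau<\infty\}$ we have $X_k\in D_{2r\sqrt d}$ for all $k<\tau$;
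\item[(b)] $\PP_x(\tau\le k,\ R_k\in\cdot\,)\le e^{Cr^2}\chi_d^2(\cdot)$ for all $k$.
\end{itemize}
Moreover, for all $n\ge C(r^2+\Lambda r)$,
\begin{equation}\label{eq:radialTV}
\TV(\law R_n,\chi_d^2)\le Ce^{-cr^2}+e^{-cn/\Lambda}\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=c_1/(r^2\sqrt\Lambda)$ with a small absolute constant $c_1$. Call a transition with $\xi\le r$ \emph{idle} if $|T|_\pi<\eta$, and \emph{successful} otherwise. Put $\tau=k$ if $k\le r^2$, the first $k-1$ transitions are idle, and the $k$th is successful. Put $\tau=\infty$ if there is no such $k$.

(a) By \eqref{eq:ab}, an idle transition from $D_{2r\sqrt d}$ changes $R$ by at most $C\eta(r+\sqrt\Lambda)\sqrt d\le\sqrt d/r$. So up to $r^2$ idle transitions keep the chain in $D_{2r\sqrt d}$. There, a transition is successful with probability at least $c$, by Lemma~\ref{lem:move} and because $\eta\le t_{2r}/2$. Hence
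\[
\PP_x(\tau=\infty)\le(1-c)^{\lfloor r^2\rfloor}+4r^2e^{-r^2/8}\;.
\]

(b) Consider one transition from a point $x\in D_{2r\sqrt d}$, and put $s=|x|^2$. For $|i\theta|_\pi\ge\eta$, let $g_i(s,\cdot)$ be the density of $|x(i\theta)|^2$. This variable is the sum of $\omega^{-2}\sin^2(i\theta)\chi^2_{d-1}$ and an independent term. Hence $g_i\le C\eta^{-2}d^{-1/2}$, uniformly in both arguments.

The Gaussian autoregression $x\mapsto x(i\theta)$ is reversible with respect to $\mathcal N(0,\omega^{-2}\mathrm{Id})$, which is proportional to $e^{h^2|x|^2/8}\gamma(dx)$. Writing $\chi$ for the density of $\chi_d^2$, we get
\[
e^{-h^2(s'-s)/8}\,g_i(s,s')=g_i(s',s)\,\frac{\chi(s')}{\chi(s)}\le C\eta^{-2}e^{Cr^2}\chi(s')\;,
\]
because $\chi(s)\ge cd^{-1/2}e^{-Cr^2}$ by Stirling's formula. On $\{\xi\le r\}$ we have $W\le Cr\Lambda$, and $|I|\ge\max(|i|,2^{k_0})$ for $i\in I$. Lemma~\ref{lem:index}(a) therefore gives
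\[
\PP_x(\text{success},\ R_1\in ds')\le Cr\Lambda\eta^{-2}e^{Cr^2}\chi(s')\,ds'\sum_{|i|<2^{\km}}\frac1{\max(|i|,2^{k_0})}\;.
\]
The sum is at most $C(1+\km-k_0)\le C\log d$. Since $\Lambda$ and $\log d$ are at most $e^{r^2}$, the right side is at most $e^{Cr^2}\chi(s')\,ds'$. Later transitions preserve this bound, because $\chi_d^2$ is invariant. Summing over the values of $\tau$ proves (b).

For \eqref{eq:radialTV}, let $m=\lfloor r^2\rfloor$. Let $f$ be the density of $\PP_x(\tau<\infty,R_m\in\cdot)$ with respect to $\chi_d^2$, viewed as a radial function on $\RR^d$. Then $\int f\,d\gamma\le1$ and $f\le B=e^{Cr^2}$. Also $q_0B^2\le e^{-r^2}$, since $2/7<3/10$. By reversibility, the corresponding density at time $m+k$ is $f_k=P^kf$.

The function $g=(f_k-e^r)_+$ satisfies $\gamma(g>0)\le e^{-r}$, $\cE(g)\le\cE(f_k)$ and $f_k^2\le g^2+2e^rf_k$. By \eqref{eq:profile} and Lemma~\ref{lem:reroot}(a),
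\[
\|f_k\|^2\le C(1+\Lambda/r)\bigl(\|f_k\|^2-\|f_{k+1}\|^2\bigr)+3e^r\;.
\]
So $\|f_k\|^2\le4e^r$ after $C(1+\Lambda/r)r^2$ steps. From then on we apply \eqref{eq:decay}. The claim follows from
\[
\TV(\law R_{m+k},\chi_d^2)\le\PP_x(\tau=\infty)+\Var(f_k)^{1/2}\;.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
For the stationary chain and $1\le n\le d$,
\[
\E_\gamma e^{-2S_n}\le e^{-cn/\Lambda}+C\sqrt{q_0}\qquad\text{and}\qquad\Var_\gamma(S_n)\le Cn/\Lambda\;.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Kf(x)=\E_x[\kappa_1f(X_1)]$, so that $\E_\gamma e^{-2S_n}\le\|\mathcal K^n1\|$. For $0\le f\le1$ put $\Gamma(f)=\|f\|^2-\|\mathcal Kf\|^2$. Since $0\le\mathcal Kf\le Pf$, we have $\Gamma(f)\ge\cE(f)$. The Cauchy--Schwarz inequality gives $(\mathcal Kf)^2\le\E_x[\kappa_1]\,P(f^2)$. With $D=D_{10\sqrt d}$, Lemma~\ref{lem:move} then yields
\[
\Gamma(f)\ge\int(1-\E_x\kappa_1)\,P(f^2)\,d\gamma\ge\frac c\Lambda\int_D(Pf)^2\,d\gamma\;.
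\]
As $\gamma(D)\ge1/2$, we have $(\int f\,d\gamma)^2\le4\int_D(Pf)^2d\gamma+4\Var(f)$. Together with \eqref{eq:poincare}, this gives $\|f\|^2\le C\Lambda\,\Gamma(f)+20q_0$. Iteration proves the first claim.

Let $g(x)=\E_x\ell_1\in[0,\log d]$. By Lemma~\ref{lem:moment}, $\Var(g)\le\E_\gamma\ell_1^2\le C\Lambda^{-2}$. The variable $\ell_1$ is a symmetric function of $(X_0,X_1)$, so reversibility gives $\E_\gamma[\ell_1|X_1]=g(X_1)$. By \eqref{eq:decay}, for $k\ge0$,
\[
\Cov(\ell_1,\ell_{k+2})=\Cov_\gamma(g,P^kg)\le C\Lambda^{-2}e^{-ck/\Lambda}+C\Lambda^{-1}\sqrt{q_0}\,\log d\;.
\]
The sum over $k\le d$ is at most $C/\Lambda$, which proves the second claim.
\end{proof}

\section{Sharp Mixing of NUTS: Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The distance to $\gamma$ is convex in the initial law and nonincreasing in time. By Lemma~\ref{lem:return}, it suffices to reach distance $\eps/4$ from every $x\in D_{r\sqrt d}$, where $r=K\sqrt{\log(d/\eps)}$ and $K$ is a large absolute constant. Since $r^2=O(d^{1/4})$, Lemma~\ref{lem:radial} applies.

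Let $m=\lfloor r^2\rfloor$ and $n=\lceil K'\Lambda r^2\rceil$, with another large absolute constant $K'$. Then $m+n\le d$, because $\Lambda\le2d^{1/3}$. The law of the angles after time $m$ depends only on $R_m$. So Lemma~\ref{lem:radial}(b) gives
\[
\E_x\bigl[e^{-2S_{m+n}}\ind_{\tau<\infty}\bigr]\le e^{Cr^2}\,\E_\gamma e^{-2S_n}\;.
\]
Combining this with \eqref{eq:sandwich} and Lemmas~\ref{lem:sphere}(a), \ref{lem:radial} and \ref{lem:sum}, we obtain
\begin{align*}
\TV(\delta_xP^{m+n},\gamma)\ \le\ &Ce^{-cr^2}+e^{-cn/\Lambda}+2e^{-d/8}\\
&+Cd^{3/2}e^{Cr^2}\bigl(e^{-cn/\Lambda}+C\sqrt{q_0}\bigr)^{1/2}\;.
\end{align*}
Choose first $K$, then $K'$, and then the lower bound on $d$. The right side is then at most $\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
From $\nu_*$, the sequence $(R_k,\psi_k)$ has the same law as from $\gamma$. By \eqref{eq:sandwich} with $s=\frac14\log d$ and Markov's inequality,
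\begin{equation}\label{eq:low1}
\TV(\nu_*P^n,\gamma)\ge1-\frac{4n\lambda}{\log d}-Cd^{-1/2}\;.
\end{equation}

To capture the dependence on $\eps$, let $f(x)=(e_1\cdot x)^2/|x|^2-1/d$. This function has mean zero and oscillation one. Under $\PP_\gamma$, the direction $U_0$ is independent of the angles. So \eqref{eq:second} gives
\[
\frac{\E_{\nu_*}f(X_n)}{1-1/d}=\E_\gamma\prod_{k\le n}\beta_k=\frac{\langle f,P^nf\rangle}{\|f\|^2}\ge\Bigl(\frac{\langle f,Pf\rangle}{\|f\|^2}\Bigr)^n=(\E_\gamma\beta_1)^n\;.
\]
The inequality is Jensen's, applied to the spectral measure of $f$, which is supported in $[0,1]$. By Lemma~\ref{lem:reroot}(c) and \eqref{eq:ellbounds}, $\E_\gamma\sin^2\psi\le\min(1/2,4\lambda)$. Hence $\E_\gamma\beta_1\ge e^{-C\lambda}$ and
\begin{equation}\label{eq:low2}
\TV(\nu_*P^n,\gamma)\ge(1-1/d)\,e^{-Cn\lambda}\;.
\end{equation}
Lemma~\ref{lem:moment} gives $\lambda\le C/\Lambda_*$. From \eqref{eq:low1} and \eqref{eq:low2} we conclude that
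\begin{equation}\label{eq:low3}
\tmix(\eps,\nu_*)\ge c\,\lambda^{-1}\log(d/\eps)\ge c\,\Lambda_*\log(d/\eps)\;.
\end{equation}

It remains to show that $\bar N\Lambda_*\ge cd^{1/4}$. Put $t=\min(1,h2^{\km})$. A transition uses at least $|I|-1\ge1$ leapfrog steps. Thus $\bar N\ge ct/h$, by \eqref{eq:long} if $h\le1$ and trivially otherwise. If $t^{-2}>d$, then $\bar N\Lambda_*\ge d$. If not, then $\Lambda_*\ge\max(\Lambda,t^{-2})\ge\sqrt\Lambda/t$, and
\[
\bar N\Lambda_*\ge c\,\sqrt\Lambda/h=c\,(h^{-2}+h^2d)^{1/2}\ge c\,d^{1/4}\;.\qedhere
\]
\end{proof}

\begin{remark}[The exponent $1/6$]\label{rem:sixth}
Suppose that $d^{-1/6}\le h\le1$ and that $\pi/\theta$ is an integer. Then either $\ell_1=0$ or $|T|_\pi\ge\theta$. By \eqref{eq:conc}, \eqref{eq:abig} and Lemma~\ref{lem:index}(c), the second case has stationary probability at most $Ce^{-ch^6d}$. So \eqref{eq:low3} gives $\tmix(1/2,\nu_*)\ge c\,e^{ch^6d}$. Part (i) therefore fails if $1/6$ is replaced in \eqref{eq:A} by a smaller exponent.
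\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The bounds on $\lambda$ follow from \eqref{eq:ellbounds} and Lemmas~\ref{lem:move} and \ref{lem:moment}. Below, $C'$ may depend on $r_0$, and $K$ is a large constant chosen at the end. The terms $o(1)$ refer to $d\to\infty$ for fixed $K$, uniformly in $h$, $\km$ and $x$.

Apply Lemma~\ref{lem:radial} with $r^2=100+r_0^2+\log\Lambda+\log\log d$, and let $n_0=\lceil C(r^2+\Lambda r)\rceil$. Then $r\to\infty$ and $n_0\le C'\Lambda\sqrt{\log d}$. By \eqref{eq:radialTV}, the whole sequence $(R_k,\psi_k)_{k>n_0}$ is within $o(1)$ of the stationary one in total variation. Lemma~\ref{lem:sum} and Chebyshev's inequality give, for each $k\ge n_0$ and $n\le\lambda^{-1}\log d$,
\begin{equation}\label{eq:cheb}
\PP_x\bigl(|S_{k+n}-S_k-n\lambda|>K\sqrt{\log d}\bigr)\le CK^{-2}+o(1)\;.
\end{equation}

\emph{Upper bound.} Let $n=\lceil\lambda^{-1}(\frac14\log d+2K\sqrt{\log d})\rceil$. By \eqref{eq:cheb}, the increments $S_{n_0+n}-S_{n_0}$ and $S_{n_0+2n}-S_{n_0+n}$ are both at least $\frac14\log d+K\sqrt{\log d}$, with probability at least $1-CK^{-2}-o(1)$. In that case, Lemma~\ref{lem:sphere}(b) with $m=n_0+n$ gives
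\[
\Delta_{n_0+2n}\le C\bigl(e^{-2K\sqrt{\log d}}+d^{-1/4}+(n_0+2n)\,d^{-1/2}\bigr)=o(1)\;,
\]
because $n_0+2n=O(d^{1/3}\log d)$. By \eqref{eq:sandwich},
\[
\TV(\delta_xP^{n_0+2n},\gamma)\le CK^{-2}+o(1)\;.
\]

\emph{Lower bound.} Here we must also control $S_{n_0}$. Let $r_1=C_1r$ with a large absolute constant $C_1$. Since $n_0\le e^{Cr^2}$, Lemma~\ref{lem:radial}(a),(b) and \eqref{eq:conc} give
\[
\PP_x\bigl(X_k\notin D_{r_1\sqrt d}\text{ for some }k<n_0\bigr)\le Ce^{-cr^2}+2n_0\,e^{Cr^2-r_1^2/8}=o(1)\;.
\]
By Lemma~\ref{lem:moment},
\[
\E_x\sum_{k\le n_0}\ell_k\,\ind_{D_{r_1\sqrt d}}(X_{k-1})\le Cn_0\,\bar r_1^{\,3}/\Lambda\;.
\]
If $\bar r_1=1$, this is at most $C'\sqrt{\log d}$. Otherwise $\Lambda\le Cr^2$, and the definition of $r$ forces $r^2\le C'\log\log d$. The right side is then at most $Cr^5\le C'\sqrt{\log d}$ as well. Hence $\PP_x(S_{n_0}>K\sqrt{\log d})\le C'/K+o(1)$.

Now let $n=\lfloor\lambda^{-1}(\frac12\log d-3K\sqrt{\log d})\rfloor$. By \eqref{eq:cheb},
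\[
S_n\le S_{n_0+n}\le\tfrac12\log d-K\sqrt{\log d}
\]
with probability at least $1-C'/K-o(1)$. So \eqref{eq:sandwich} gives $\TV(\delta_xP^n,\gamma)\ge1-C'/K-o(1)$. Choosing $K$ large in terms of $\eps$ and $r_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lambda}]
We work in stationarity. By Lemma~\ref{lem:moment}, the variables $\Lambda\ell_1$ are uniformly integrable, so it suffices to find their limit in law. The central limit theorem gives
\[
d^{-1/2}\bigl((|v|^2-|x|^2)/2,\ x\cdot v\bigr)\Rightarrow(G_1,G_2)\;.
\]
As $h\to0$, we have $\zeta\to0$ in probability. By \eqref{eq:psi}, $1-\kappa_1=(1+o(1))\sin^2T$ in probability.

(a) Here $(a,b)\Rightarrow(\sigma^2/2+\sigma G_1,\sigma G_2/2)$, independently of the coins. If $t_*\notin\{\pi,2\pi\}$, then Lemma~\ref{lem:uturn} shows that $I=I_{k_1}$ with probability tending to one. Indeed, shorter orbits have durations bounded away from $\pi$ from below, and $I_{k_1}$ has either maximal size or a U-turn. The uniform law on $\theta I$ then converges to the uniform law on the random interval $J$.

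If $t_*\in\{\pi,2\pi\}$, then Lemma~\ref{lem:uturn}(b) shows that, with probability tending to one, $I$ is a disjoint union of blocks of duration $\pi+o(1)$. Whatever their number, the uniform law on $\theta I$ modulo $\pi$ converges to the uniform law on the circle. This is also the image of the uniform law on $J$.

In both cases, $T$ converges in law, modulo $\pi$, to a variable whose conditional density on $J$ is proportional to $e^{-V_\sigma}$. The cosine of this variable is almost surely nonzero, and (a) follows.

(b) Now $\sigma_d\to\infty$ and $\theta\sigma_d\to0$. We have $a/\sigma_d^2\to1/2$ in probability, and $G:=2b/\sigma_d\Rightarrow\mathcal N(0,1)$. By Lemma~\ref{lem:index}(c), $\sigma_d|T|_\pi$ is tight. For fixed $K$, uniformly in $|u|\le K$,
\[
V(u/\sigma_d)-(u^2/2+Gu)\to0\quad\text{in probability.}
\]
Each complete passage of the orbit through the window $\{|t|_\pi\le K/\sigma_d\}$ thus contributes, asymptotically, a Riemann sum of $e^{-u^2/2-Gu}$ with mesh $\theta\sigma_d\to0$.

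At most two passages are incomplete, and they are negligible. Indeed, fix a large $N$. If $|I|\ge N2^{k_0}$, there are at least $N/\pi-3$ complete passages. Otherwise, by \eqref{eq:long}, $I$ is with high probability one of the $I_k$ with $k_0\le k\le k_0+\log_2N$. Each endpoint of such an $I_k$ is uniform on $2^k$ consecutive integers, so it falls into the window with probability $O(K/\sigma_d+\theta)\to0$.

Let $d$, $N$ and $K$ tend to infinity in this order. Then $\sigma_d|T|_\pi$ converges in law to $|Z|$, where $Z$ given $G_2$ has law $\mathcal N(-G_2,1)$. Thus $Z\sim\mathcal N(0,2)$ and $\sigma_d^2\ell_1\Rightarrow Z^2/2$. We conclude that $\sigma_d^2\lambda\to1$.
\end{proof}

\end{document}
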